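\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]

\newcommand{\UU}{\mathbf{U}}
\newcommand{\LU}{\mathbf{L_U}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\OO}{\mathbf{O}}
\newcommand{\Net}{\mathrm{Net}}

\title[Algorithmic Networks: a short proof and a correction]
{Algorithmic Networks: \\ a short proof of a corrected lower bound \\
for expected emergent complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abrah\~ao, Wehmuth, and Ziviani stated a lower bound for the expected emergent
algorithmic complexity of $N$ random programs that imitate their fittest
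neighbors. They define this quantity as a sample mean, but their argument, which
runs through six lemmas, weights each isolated program by its probability instead
of its frequency. For the probability-weighted quantity we prove their bound in
three short steps, almost surely for all large $N$, on arbitrary time-varying
graphs and with a better leading term. For the sample mean itself we prove that,
almost surely, the bound holds for infinitely many $N$, and that it holds for all
large $N$ once a vanishing fraction of the nodes is discarded. Some such
qualification is necessary: the lower limit of the sample mean is almost surely
$-\infty$, so the theorem is false as a statement about its limit. Throughout,
complexity is the usual prefix complexity, and the programming language is
universal with constant overhead.
\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

How much complexity does a computable system gain by being connected to others?
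Abrah\~ao, Wehmuth, and Ziviani \cite{AWZ} study this question in the Busy Beaver
imitation game (BBIG). Each of $N$ randomly generated programs computes an integer
from an input $w$, and the largest integer then spreads through a time-varying
graph. The expected emergent algorithmic complexity (EEAC) is the average, over the
nodes, of the complexity of the networked output minus that of the isolated output.
Their main theorem \cite[Theorem~8.1]{AWZ} says that the EEAC $\EE_N$ after $c(x)$
cycles satisfies
\begin{equation}\label{eqClaim}
\lim_{N\to\infty}\EE_N\ \geq\ \lim_{N\to\infty}R_N,
\end{equation}
where
\begin{equation}\label{eqR}
R_N=(\tau_N-\Omega_N)\lg N-\Omega_N\lg x-2\,\Omega_N\lg\lg x-A(w)-C_5 .
\end{equation}
Here $\tau_N$ is the average fraction of nodes reached by the largest integer,
$\Omega_N=\Omega(w,c(x))$ is a halting probability, $A$ is prefix complexity, and
$C_5$ is a constant.

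The purpose of this article is to give a simple proof of this bound. The statement
first needs a correction, because two different quantities occur in \cite{AWZ}. In
the definition of $\EE_N$, an isolated program is weighted by its frequency in the
population. In the proofs of Lemmas~8.4 and~8.5 of \cite{AWZ}, the frequency is
replaced by the probability of the program. We write $\EE^*_N$ for the resulting
quantity, which is the one that is then estimated. The replacement appeals to the
law of large numbers, but program lengths have infinite mean, and the two
quantities behave differently.

In the standard setting of Section~\ref{secModel}, we prove that the following hold
with probability one, for every value of $C_5$.
\begin{enumerate}
\item[(i)] $\EE^*_N\geq R_N$ for all large $N$. Moreover, the term
$-\Omega_N\lg N$ can be improved to $-o(\lg N)$ (Theorem~\ref{thmMain}).
\item[(ii)] $\EE_N\geq R_N$ for infinitely many $N$. The inequality holds for all
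large $N$ if the $o(N)$ nodes whose programs are longer than $\lg N$ are left out
(Theorem~\ref{thmSample}).
\item[(iii)] $\liminf_N\EE_N=-\infty$ (Theorem~\ref{thmFalse}).
\end{enumerate}
By (iii), the literal statement \eqref{eqClaim} is false, already on complete
graphs. What we prove is the full bound \eqref{eqR}, with no added condition on the
graphs or on the number of cycles, in the senses (i) and (ii).

Section~\ref{secMain} contains the short proof of (i), which takes the place of the
six lemmas and the final computation of \cite{AWZ}. Section~\ref{secSample} proves
(ii) and (iii), and is not needed for (i). Section~\ref{secRelated} discusses
earlier work, and Section~\ref{secConclusion} concludes. No result of \cite{AWZ} is
assumed.

\section{The Busy Beaver Imitation Game (BBIG)}\label{secModel}

\subsection{Discussion on the model}

We recall the parts of the model that the theorem involves. The network input $w$,
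the total computable function $c$, and the real number $C_5$ are fixed. The graph,
the time instants, and the integer $x\geq2$ may depend on $N$ in any way. Implicit
constants depend only on the machine, the language, $w$, $c$, and $C_5$. We write
$\lg=\log_2$ and $\ell(x)=\lg x+2\lg\lg x$.

\subsection{Definitions on languages and algorithmic information}

\begin{definition}\label{defLanguage}
Let $A$ be the prefix complexity given by an optimal prefix machine $\UU$. Let
$\LU$ be a prefix-free set of programs, whose inputs and outputs we identify with
natural numbers. The output $\UU(p\circ y)$ of $p$ on input $y$ is a partial
computable function of $(p,y)$, defined only when $p\in\LU$. The language is
\emph{universal with constant overhead}: for each partial computable $g$ there is a
constant $C_g$ such that, for every $z$, some program of length at most $A(z)+C_g$
computes $y\mapsto g(z,y)$. Put $\UU'(p\circ y)=\UU(p\circ y)+1$ if the computation
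halts, and $\UU'(p\circ y)=0$ otherwise.
\end{definition}

We use the following elementary facts \cite{LV}. Fewer than $2^m$ integers have
complexity less than $m\in\mathbb N$. For $z\geq2$ we have
$A(z)\leq\ell(z)+\OO(1)$. For a fixed partial computable $g$ we have
$A(g(y,z))\leq A(y)+A(z)+\OO(1)$. Finally, $A(p)\leq|p|+\OO(1)$ on any fixed
recursively enumerable prefix-free set, such as the set of programs that halt
on~$w$.

By universality, for all $u,v\geq1$ there is a program $q_{u,v}$ with
\begin{equation}\label{eqq}
\UU'(q_{u,v}\circ y)=\begin{cases}u&\text{if }y=w,\\ v&\text{if }y\neq w,\end{cases}
\qquad |q_{u,v}|\leq A(u)+A(v)+\OO(1).
\end{equation}

\subsection{Definitions on the population and the network}

\begin{definition}
Let $\mu(p)=\gamma2^{-|p|}$, where $\gamma$ makes $\mu$ a probability measure on
$\LU$. Let $p_1,p_2,\dots$ be independent with distribution $\mu$. The
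\emph{population} of size $N$ is $(p_1,\dots,p_N)$. We write $\LU(N)$ for the set
of programs that occur in it, and $\phi_N(p)$ for the relative frequency of $p$.
\end{definition}

\begin{note}
In \cite{AWZ} the language is also described as recursive and complete, so that
$\gamma=1$; other values of $\gamma$ are allowed in Note~3.7.3 there. We use
neither property.
\end{note}

\begin{definition}
In the first cycle, a node with program $p$ computes $X(p)=\UU'(p\circ w)$. If the
node is \emph{isolated}, it feeds each output back to $p$ as the next input, for
$c(x)$ cycles in all. Let $H$ be the set of programs that halt in all these cycles,
and let $\Omega_N=\Omega(w,c(x))=\mu(H)$. The final output $Y(p)$ is the output of
the last cycle if $p\in H$, and is $0$ otherwise.
\end{definition}

For $p\in H$, one can compute $Y(p)$ from $p$ and $x$. Hence
\begin{equation}\label{eqIso}
A(Y(p))\leq\begin{cases}|p|+\ell(x)+\OO(1)&\text{if }p\in H,\\
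\OO(1)&\text{if }p\notin H.\end{cases}
\end{equation}

\begin{definition}
If the nodes are \emph{networked}, a map $b_j$ places them on the vertices of a
time-varying graph. After the first cycle, a node only keeps the largest among its
own value and the values that it receives. The value it holds at the end is its
final output. Let $M_N=\max_{i\leq N}X(p_i)$. Given time instants
$1\leq t\leq t'$, the \emph{average diffusion density}
$\tau_N=\tau_{\EE(max)}(N,f,t,\tau)|_t^{t'}$ is the fraction of nodes to which the
fittest node spreads $M_N$ between $t$ and $t'$, averaged over the maps $b_j$. As
in \cite[Theorem~8.1]{AWZ}, we assume $c(x)\geq c_0+t'+1$, where $c_0\geq0$ is the
delay before communication starts. Thus the nodes counted in $\tau_N$ return $M_N$,
and $c(x)\geq2$. Let $\Net_N$ be the complexity of the networked final output,
averaged over the nodes and the maps $b_j$.
\end{definition}

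The fittest node returns $M_N$, and every node returns some $X(p_i)$. Therefore
\begin{equation}\label{eqNet}
\max\{\tau_N,1/N\}\,A(M_N)\ \leq\ \Net_N\ \leq\ \max_{i\leq N}A(X(p_i)).
\end{equation}
Nothing else about the graph is needed. In particular, its cover-time parameters
$f$ and $\tau$ play no role.

\subsection{Definitions on emergent complexity}

\begin{definition}
The EEAC as a \emph{sample mean} \cite[Definition~4.4]{AWZ} and the
\emph{probability-weighted} EEAC are, respectively,
\begin{align*}
\EE_N&=\Net_N-\sum_{p\in\LU(N)}\phi_N(p)\,A(Y(p)),\\
\EE^*_N&=\Net_N-\sum_{p\in\LU(N)}\mu(p)\,A(Y(p)).
\end{align*}
\end{definition}

\section{The Lower Bound in the BBIG}\label{secMain}

\subsection{Discussion on the proof}

The bound \eqref{eqR} allows $\Omega_N\lg N$ bits for the lengths of the isolated
programs. They cost only $o(\lg N)$, simply because $\mu$ has finite mass. The room
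that is left absorbs every lower-order error. A crude estimate of the fittest
output is therefore enough, and no constants have to be tracked.

\subsection{Theorem}

\begin{theorem}[Lower bound for the probability-weighted EEAC]\label{thmMain}
In the setting of Section~\ref{secModel}, with probability one, for all large $N$,
\[
\EE^*_N\ \geq\ \tau_N\lg N-\Omega_N\,\ell(x)-o(\lg N)\ \geq\ R_N .
\]
The $o(\lg N)$ term does not depend on the population, the graph, or $x$.
\end{theorem}

\begin{proof}
\emph{Step 1: the networked nodes.} Let $k=\lg N-2\lg\lg N$ and
$B=1+\max\{z: A(z)\leq k\}$. Then $A(B)\leq k+\OO(1)$, so \eqref{eqq} gives
$\mu(q_{B,1})\geq\kappa(\lg N)^2/N$ for a constant $\kappa>0$. The population
misses $q_{B,1}$ with probability at most $e^{-\kappa(\lg N)^2}$, which is summable
in $N$. By the Borel--Cantelli lemma, almost surely $M_N\geq B$ for all large $N$.
Then $A(M_N)>k$ by the choice of $B$, and \eqref{eqNet} gives
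$\Net_N\geq\tau_N\lg N-2\lg\lg N$.

\emph{Step 2: the isolated nodes.} Since $\min\{|p|/\lg N,1\}\to0$ for each $p$,
dominated convergence gives
\begin{equation}\label{eqDom}
\sum_{p\in\LU}\mu(p)\min\{|p|,\lg N\}=o(\lg N).
\end{equation}
If $|p|=\lg N+s$ with $s>0$, the remaining $s$ bits contribute
$\mu(p)s=\gamma s2^{-s}/N\leq\gamma/N$. As $\LU(N)$ has at most $N$ elements, it
follows that $\sum_{p\in\LU(N)}\mu(p)|p|=o(\lg N)$. So, by \eqref{eqIso},
\[
\sum_{p\in\LU(N)}\mu(p)A(Y(p))\leq\Omega_N\,\ell(x)+o(\lg N).
\]

\emph{Step 3: the difference.} Subtracting gives the first inequality. The program
$q_{1,1}$ always halts, so $\Omega_N\geq\mu(q_{1,1})>0$. Hence
$\Omega_N\lg N+A(w)+C_5$ eventually exceeds the $o(\lg N)$ term, which gives the
second.
\end{proof}

\subsection{Corollary}

\begin{corollary}[Open-endedness of the probability-weighted EEAC]\label{corEEOE}
If there is $\epsilon>0$ such that $\Omega_N\lg x\leq(\tau_N-\epsilon)\lg N$ for
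all large $N$, then $\EE^*_N\to\infty$ almost surely.
\end{corollary}

\begin{proof}
Since $\Omega_N\geq\mu(q_{1,1})$, we have $\lg x=\OO(\lg N)$ and so
$\lg\lg x=o(\lg N)$. Theorem~\ref{thmMain} now gives
$\EE^*_N\geq\epsilon\lg N-o(\lg N)$.
\end{proof}

\begin{note}
The central-time theorem \cite[Theorem~8.2]{AWZ} assumes $x=\OO(N^C/\lg N)$, where
$0<C=(\tau_N-\Omega'-\epsilon)/\Omega'$ and
$\Omega'=\Omega(w,c_0+x)\geq\Omega_N$. This implies the hypothesis above. So does
the small-diameter case \cite[Corollary~9.1]{AWZ}, in which $\tau_N=1$ and
$x=\OO(\lg N)$. Corollary~\ref{corEEOE} does not require $\tau_N>\Omega_N$.
\end{note}

\section{The Sample Mean in the BBIG}\label{secSample}

\subsection{Discussion on outliers}

The sample mean differs from $\EE^*_N$ because one node can outweigh all the
others. Let $z>w$ be very complex. The program $q_{z,w+1}$ offers $z$ to the
network, but ends with $w+1$ when isolated. The program $q_{w+1,z}$ does the
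opposite. We show that each kind dominates the population infinitely often.

Besides the strong law of large numbers, we use two classical results. The
\emph{coding theorem} \cite{LV} says that if $\nu\geq0$ is lower semicomputable and
$\sum_z\nu(z)\leq1$, then $\nu(z)=\OO(2^{-A(z)})$. The \emph{Hewitt--Savage law}
\cite{HS} says that an event determined by an i.i.d.\ sequence, and invariant under
finite permutations of it, has probability $0$ or $1$.

\subsection{Lemmas}

\begin{lemma}\label{lemFreq}
Almost surely, $\delta_N=\sum_p|\phi_N(p)-\mu(p)|$ tends to $0$ and, for all large
$N$ and every $I\subseteq\{1,\dots,N\}$,
\[
\frac1N\sum_{i\in I}A(Y(p_i))\leq
\frac1N\sum_{i\in I,\ p_i\in H}|p_i|+\Omega_N\,\ell(x)+\OO(1).
\]
\end{lemma}

\begin{proof}
By the strong law, almost surely $\phi_N(p)\to\mu(p)$ for every $p$. Hence
$\delta_N=2\sum_p\max\{\mu(p)-\phi_N(p),0\}\to0$ by dominated convergence. Since
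$Y(q_{1,1})=1$, the term $\ell(x)$ in \eqref{eqIso} is needed only on
$H\setminus\{q_{1,1}\}$. This set has frequency at most
$\Omega_N-\mu(q_{1,1})+\delta_N$, which is at most $\Omega_N$ for large $N$.
\end{proof}

Put $S(p)=\max\{|p|,X(p)\}$ if $p$ halts on $w$, and $S(p)=0$ otherwise. Let
\[
Q_n=\mu\{p:S(p)>n\},\qquad N_n=\lceil 1/(2Q_n)\rceil,\qquad
Z_n=\{z\geq1:A(z)\geq n^4\}.
\]
Clearly $Q_n\to0$, while \eqref{eqq} gives $Q_n\geq\mu(q_{n+1,1})\geq n^{-2}$ for
large $n$. Thus $N_n\to\infty$, and $N_n\leq n^2$ for large $n$. Integers up to $n$
have complexity $\OO(\lg n)$, so for large $n$ every $z\in Z_n$ satisfies $z>n>w$.

\begin{lemma}\label{lemOutlier}
Let $r_z=q_{z,w+1}$ for all $z$, or let $r_z=q_{w+1,z}$ for all $z$. Let $F_n$ be
the event that one of $p_1,\dots,p_{N_n}$ is $r_z$ for some $z\in Z_n$, and that
all the others satisfy $S\leq n$. Then $\liminf_n\PP[F_n]>0$, and almost surely
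infinitely many $F_n$ occur.
\end{lemma}

\begin{proof}
For each $p$ that halts on $w$, spread the mass $2^{-|p|}$ uniformly over
$\{1,\dots,2^{S(p)^4}\}$. Let $\nu(z)$ be the total mass received by $z$. Then
$\nu$ is lower semicomputable, and $\sum_z\nu(z)\leq1$ by Kraft's inequality. Fewer
than $2^{n^4}$ positive integers lie outside $Z_n$, so each $p$ with $S(p)>n$ sends
at least half of its mass to $Z_n$. Hence $\nu(Z_n)\geq Q_n/(2\gamma)$. The
programs $r_z$ are distinct and have length at most $A(z)+\OO(1)$. By the coding
theorem, there is therefore a constant $\kappa>0$ with
\[
\mu\{r_z:z\in Z_n\}\geq\kappa\,Q_n .
\]
As $z$ is computable from $r_z$, we have $S(r_z)\geq|r_z|\geq A(z)-\OO(1)>n$ for
$z\in Z_n$ and large $n$. So the $N_n$ possible positions of $r_z$ give disjoint
events, and
\[
\PP[F_n]\geq N_n\,\kappa\,Q_n(1-Q_n)^{N_n-1}\geq\kappa/4,
\]
because $N_nQ_n\geq1/2$ and $(N_n-1)Q_n\leq1/2$. The event that infinitely many
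$F_n$ occur thus has probability at least $\kappa/4$. It is invariant under finite
permutations, since $N_n\to\infty$. By the Hewitt--Savage law, it has
probability~$1$.
\end{proof}

\subsection{Theorems}

Let $\EE^\circ_N$ be the sample mean $\EE_N$ with the contribution of every node
with $|p_i|>\lg N$ replaced by $0$. The network itself is unchanged.

\begin{theorem}[Lower bound for the sample mean]\label{thmSample}
In the setting of Section~\ref{secModel}, with probability one:
\begin{enumerate}
\item[(a)] $\limsup_N(\EE_N-R_N)=+\infty$. In particular,
$\limsup_N\EE_N\geq\lim_NR_N$ whenever the latter limit exists in
$[-\infty,+\infty]$.
\item[(b)] Only $o(N)$ nodes have $|p_i|>\lg N$, and $\EE^\circ_N\geq R_N$ for all
large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $r_z=q_{z,w+1}$ in Lemma~\ref{lemOutlier}. Suppose that $n$ is large and
$F_n$ occurs, and let $N=N_n$. Then $M_N=z$, so $\Net_N\geq A(z)/N\geq n^2$ by
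\eqref{eqNet}. Since $c(x)\geq2$, we have $Y(r_z)=w+1$. Every other $p_i\in H$ has
length at most $n$. By Lemma~\ref{lemFreq}, applied to the other nodes,
\[
\EE_N\geq n^2-n-\Omega_N\,\ell(x)-\OO(1).
\]
Since $R_N\leq2\lg n-\Omega_N\,\ell(x)+\OO(1)$, the claim follows.

(b) The fraction of discarded nodes is
$\eta_N\leq\mu\{p:|p|>\lg N\}+\delta_N\to0$. By Step~1 of Theorem~\ref{thmMain},
the networked part of $\EE^\circ_N$ is at least
$(\tau_N-\eta_N)(\lg N-2\lg\lg N)$. By Lemma~\ref{lemFreq}, the isolated part is at
most
\[
\sum_p\mu(p)\min\{|p|,\lg N\}+\delta_N\lg N+\Omega_N\,\ell(x)+\OO(1).
\]
With \eqref{eqDom}, this gives
$\EE^\circ_N\geq\tau_N\lg N-\Omega_N\,\ell(x)-o(\lg N)$. Conclude as in Step~3.
\end{proof}

\begin{note}
The bound is also asserted in \cite[Note~4.1.6]{AWZ} for \emph{emergent algorithmic
creativity}, the conditional complexity of the networked output given the isolated
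one. Since $A(a\mid b)\geq\max\{0,A(a)-A(b)-\OO(1)\}$, its sample mean over all
nodes is at least $\EE^\circ_N-\OO(1)$. As $C_5$ is arbitrary, (b) proves that
assertion, almost surely for all large $N$, with no node discarded.
\end{note}

\begin{theorem}[The upper limit cannot be replaced by a limit]\label{thmFalse}
In the setting of Section~\ref{secModel}, $\liminf_N\EE_N=-\infty$ almost surely,
and $\limsup_N\PP[\EE_N<0]>0$.
\end{theorem}

\begin{proof}
Take $r_z=q_{w+1,z}$ in Lemma~\ref{lemOutlier}. Suppose that $n$ is large and $F_n$
occurs, and let $N=N_n$. All first-cycle outputs are at most $n$, so $\Net_N\leq n$
by \eqref{eqNet}. Since $c(x)\geq2$, we have $Y(r_z)=z$. Hence
$\EE_N\leq n-A(z)/N\leq n-n^2$. Both claims now follow from the lemma.
\end{proof}

\begin{note}
Take complete static graphs, with $t'$ and $x$ fixed and enough time for every node
to be reached. Then $\tau_N=1$, and $\Omega_N$ is a constant less than $1$ because
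some program never halts. So $R_N\to+\infty$, whereas $\EE_N$ tends to $+\infty$
neither almost surely nor in probability. This refutes \eqref{eqClaim} in both
senses. The almost sure sense is the one proposed in the appendix of \cite{AWZ}.
\end{note}

\begin{note}
Taking the expectation of $\EE_N$ does not help. Fix $N$, and let $p_1=r_z$ with
$z>w$ and $p_2=\dots=p_N=q_{1,1}$. The two choices of $r_z$ give
$\EE_N\geq A(z)/N-\OO(1)$ and $\EE_N\leq-A(z)/N+\OO(1)$. Since
$\sum_zA(z)2^{-A(z)}=\infty$ \cite[Theorem~6]{Tadaki}, the positive and negative
parts of $\EE_N$ both have infinite expectation.
\end{note}

\section{Related Work and Future Research}\label{secRelated}

The model and the bound \eqref{eqR} are due to \cite{AWZ}. So are the plan of
estimating the networked and isolated nodes separately, and the observations behind
\eqref{eqIso} and the lower bound in \eqref{eqNet}. The idea of finding a Busy
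Beaver program in a random sample is also theirs, and they credit it to Chaitin
\cite{Chaitin}. The later treatment of contagion models \cite{AWZ2} uses the same
six lemmas, and we know of no other proof.

The proof of Theorem~\ref{thmMain} departs from theirs in two places. For the
isolated nodes, they normalize $\mu$ on the halting programs, apply Gibbs'
inequality, and count those programs by the law of large numbers. Step~2 needs none
of this and gives a smaller bound. For the networked nodes, they seek the sharp
estimate $A(M_N)\geq\lg N-\OO(1)$ by applying the strong law to a program that
changes with $N$, a case which that law does not cover. The saving in Step~2 makes
the sharp estimate unnecessary.

The tools of Section~\ref{secSample} are known. The first claim of
Lemma~\ref{lemFreq} is Scheff\'e's argument \cite{Scheffe}. The tail estimate in
Lemma~\ref{lemOutlier} is a form of the fact that a computable change of scale
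alters the tail of the universal semimeasure by at most a constant factor. See Vovk
\cite[Lemmas~3 and~4]{Vovk}, who spreads mass over intervals in the same way. That
a sum with very heavy tails is governed by its largest term is classical
\cite{Darling}.

It would be of interest to decide whether the sample mean satisfies the bound for
all large $N$ in the resource-bounded variants of the game suggested in \cite{AWZ}.

\section{Conclusion}\label{secConclusion}

For the probability-weighted EEAC, the lower bound of Abrah\~ao, Wehmuth, and
Ziviani follows from one use of the Borel--Cantelli lemma and one use of dominated
convergence. For the sample mean, it holds almost surely for infinitely many
population sizes, and for all large ones after a vanishing fraction of the nodes is
discarded. It cannot be asserted for the limit of the full sample mean, because
single nodes drive that mean arbitrarily far below zero.

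\end{document}
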